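# Wide ReLU Autoencoders Are Kernel Autoencoders with Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel autoencoders are a non-parametric counterpart of neural autoencoders, and it has been open whether they describe the infinite-width limit of networks with a bottleneck. For ReLU networks, we show that the answer is yes for global minima and no for training. A vanishing fraction of the decoder neurons exerts a dry friction on each latent code, and this friction survives at infinite width. We compute its coefficient exactly, and show that it determines where the local minima of the network accumulate. For any dataset of distinct nonzero points, with small weight decay and a sufficiently small, width-independent encoder learning rate, gradient flow from a typical initialisation stays away from every critical point of the Kernel Autoencoder for all time. For nearly orthogonal data and strong weight decay, the limiting encoder does not move at any learning rate. Rounding the ReLU on a suitable vanishing scale leaves the limiting kernel unchanged and removes the friction.

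## 1 Introduction

An autoencoder (AE) passes data through a narrow layer and is trained to reconstruct it. The object of interest is the set of codes in that layer. In supervised learning, wide networks reduce to kernel methods through the neural tangent kernel (NTK) (Jacot et al., 2018). A similar reduction for AEs would tell us which representation a wide network learns.

**Kernel autoencoders.** Esser, Fleissner and Ghoshdastidar (2023) define a Kernel AE whose encoder and decoder are norm-penalised functions in reproducing kernel Hilbert spaces (RKHS). They reduce it to an explicit objective in the codes (their Definition 3 and Theorem 5). They leave open whether this model, equipped with NTKs, is the limit of a neural AE with a bottleneck.

**Why linearisation does not settle the question.** Under weight decay towards the initialisation, each half of a wide AE becomes linear in its parameters, and the loss converges to that of a Kernel AE. However, the encoder is trained through the derivative of the decoder with respect to its *input*, which linearisation does not control. In a ReLU decoder of width $m$, about $\sqrt m$ neurons have their kink within $m^{-1/2}$ of a given code. Each contributes about $m^{-1/2}$ to that derivative. We show that together they resist any motion of the code.

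**Contributions.**

1. *Exact friction threshold.* Global minima converge to those of the Kernel AE (Theorem 1). Local minima fill the region in which the Kernel AE gradient on every code is below $\|r_i\|^2/(4\pi\lambda)$, where $r_i$ is the residual and $\lambda$ the weight decay. The constant is sharp (Theorem 2).
2. *Arbitrary data.* With a slow encoder, training never enters this region from outside and stops on its boundary (Theorems 3 and 4). It therefore misses all critical points of the Kernel AE (Corollary 1).
3. *Arbitrary learning rates.* For nearly orthogonal data and large $\lambda$, the encoder stays at its initialisation, even when the Kernel AE separates the classes perfectly (Theorem 5).
4. *Restoring the equivalence.* If the kink is rounded on a scale $\tau$ with $m^{-1/2}\ll\tau\le m^{-1/3}$, the limiting objective is the same and the friction disappears (Theorem 6).

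**Related Work.** Kernel limits for self-supervised losses are studied by Anil et al. (2024) and Fleissner et al. (2025), and for AEs without a bottleneck by Nguyen et al. (2021). Laforgue et al. (2019) give an earlier kernel AE. Liu et al. (2020) show that bottlenecks destroy the constancy of the NTK. Closest to our work, Littwin et al. (2021) derive infinite-width training equations for bottleneck networks, and Das et al. (2026) treat bottleneck AEs in the mean-field regime over finite time. Both analyses assume twice differentiable activations.

Several ingredients of the mechanism are known. The ReLU NTK has a cusp on the diagonal (Bietti and Bach, 2021), and fixed training inputs can attract or repel ReLU kinks (Williams et al., 2019). In mechanics, dry friction is known to emerge from finely oscillating energies and from many bistable elements (Abeyaratne et al., 1996; Mielke and Truskinovsky, 2012). We take from that literature the idea of adding up the energy lost in individual switches. Shi et al. (2024) use friction as a phenomenological model of feature learning. To our knowledge, a friction law for the codes of a wide network has not been derived before.

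**Notation.** The data are $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ with $n\ge2$, and the codes are $Y=(y_1,\dots,y_n)\in\mathbb R^{h\times n}$ with $h\ge1$. Norms without a subscript are Euclidean or Frobenius, and $D^*$ is the adjoint of $D$. We write $\sigma(p)=\max(p,0)$. The symbol $\partial$ denotes the limiting subdifferential (Rockafellar and Wets, 1998). A point is *stationary* for $\mathcal L$ if $0\in\partial\mathcal L$, which holds at every local minimum. Limits are taken as $m\to\infty$ with $X$, $h$ and $\lambda>0$ fixed. All results hold almost surely over the initialisation of the decoder.

## 2 Neural and Kernel Autoencoders

The encoder enters only through the map $w\mapsto Y_m(w)$ from its weights to the codes of the data. Let $w^0$ be its initial weights.

**Assumption 1 (Encoder in the kernel regime).** The map $Y_m$ is semialgebraic and locally Lipschitz, and $Y_m(w^0)\to Y^0$. There are linear maps $D=D_m$ and a positive definite $K_X\in\mathbb R^{n\times n}$ with $DD^*V\to VK_X$ for all $V\in\mathbb R^{h\times n}$. On every ball of fixed radius about $w^0$, the Lipschitz constant of $w\mapsto Y_m(w)-D(w-w^0)$ tends to zero.

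This covers a wide one-hidden-layer ReLU encoder with Gaussian weights and distinct inputs $(x_i,1)$. There, $K_X$ is its NTK matrix and $Y^0$ is a nondegenerate Gaussian (Appendix A).

The decoder receives $z_i=\nu(y_i)$, where either $\nu(y)=(y,1)$ or $\nu(y)=(y,1)/\|(y,1)\|$. The first choice is the usual AE with biases, and we call the second *normalised*. Put $\rho_i=\|z_i\|$.

**Definition 1 (Neural AE).** For even $m$, the decoder is
$$g_\theta(z)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma(\langle u_k,z\rangle),\qquad \theta_k=(a_k,u_k)\in\mathbb R^d\times\mathbb R^{h+1}.$$
The first $m/2$ neurons $\theta_k^0$ are independent standard Gaussians, and $\theta^0_{k+m/2}=(-a_k^0,u_k^0)$. With $\Delta w=w-w^0$, $\Delta\theta=\theta-\theta^0$ and $r_i=x_i-g_\theta(z_i)$, the loss is
$$\mathcal L_m(w,\theta)=\frac12\sum_i\|r_i\|^2+\frac\lambda2\left(\|\Delta w\|^2+\|\Delta\theta\|^2\right).$$

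The symmetric initialisation and the centred penalty are the standard way to obtain kernel ridge regression from a network (Hu et al., 2020). The NTK of the decoder is
$$\kappa(z,z')=\mathbb E\big[\sigma(\langle u,z\rangle)\sigma(\langle u,z'\rangle)\big]+\langle z,z'\rangle\frac{\pi-\varphi}{2\pi}=\|z\|\|z'\|\,\frac{\sin\varphi+2(\pi-\varphi)\cos\varphi}{2\pi},\tag{1}$$
where $\varphi=\angle(z,z')$. Let $\mathcal H$ be its RKHS and $K_Z=[\kappa(z_i,z_j)]_{i,j}$.

**Definition 2 (Kernel AE).** The Kernel AE minimises
$$J(Y)=\frac\lambda2\operatorname{Tr}\big((Y-Y^0)K_X^{-1}(Y-Y^0)^T\big)+R(Y),$$
where
$$R(Y)=\min_{g\in\mathcal H^d}\ \frac12\sum_i\|x_i-g(z_i)\|^2+\frac\lambda2\|g\|_{\mathcal H}^2=\frac\lambda2\operatorname{Tr}\big(X(K_Z+\lambda I)^{-1}X^T\big).$$
We write $A(Y)=(\alpha_1,\dots,\alpha_n)=X(K_Z+\lambda I)^{-1}$, so that $\lambda\alpha_i$ is the residual of $x_i$.

Up to a factor of two, this is the objective of Esser et al. (2023) with two adaptations to the network. The encoder penalty is centred at $Y^0$, whereas theirs has $Y^0=0$. The layer $\nu$ takes the place of their unit-norm constraint.

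**Theorem 1 (Global minima).** *We have $\min\mathcal L_m\to\min J$. Every limit point of the codes of global minimisers of $\mathcal L_m$ minimises $J$.*

## 3 Local Minima at Infinite Width

Let $\Omega$ be the open dense set of configurations with pairwise distinct codes. On $\Omega$ no two $z_i$ are parallel, so $J$ is real analytic there. By a *critical point* of $J$ we mean a zero of $\nabla J$ in $\Omega$.

We measure a displacement $v$ of a code $y$ by the norm $\|v\|_y=\|\nu(y)\|\,\|\Pi\,\nu'(y)v\|$, where $\Pi$ projects onto $\nu(y)^\perp$. It satisfies
$$\|\nu(y)\|^2\,\angle\big(\nu(y),\nu(y+v)\big)=\|v\|_y+O(\|v\|^2).$$

**Definition 3 (Force and friction).** For $Y\in\Omega$, set
$$F_i(Y)=\max_{\|v\|_{y_i}\le1}\langle\nabla_{y_i}J(Y),v\rangle,\qquad \mu_i(Y)=\frac{\lambda\|\alpha_i\|^2}{4\pi}.$$
We call $Y$ *pinned* if $F_i\le\mu_i$ for all $i$, and *strictly pinned* if $F_i<\mu_i$ for all $i$.

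The strictly pinned set is open. It contains every critical point of $J$ whose residuals are all nonzero.

**Theorem 2 (Exact friction threshold).**

1. *Every limit point in $\Omega$ of the codes of stationary points of $\mathcal L_m$ with bounded loss is pinned.*
2. *Every strictly pinned $Y$ is the limit of the codes of local minima of $\mathcal L_m$ whose losses tend to $J(Y)$.*

Thus a critical point of the Kernel AE with nonzero residuals, even a saddle, is surrounded by an open region in which local minima of the network become dense.

**Remark 1 (Intuition for the constant).** A neuron with $\langle a_k,\alpha_i\rangle>0$ sees a concave kink in the loss at $z_i$. When the code crosses this kink, the neuron snaps to a new equilibrium and dissipates energy $\lambda\rho_i^2\langle a_k,\alpha_i\rangle^2/(2m)$, however slowly the code moves. Turning $z_i$ through an angle $\varphi$ crosses about $m\varphi/\pi$ kinks, half of them concave. The total loss of energy is $\mu_i\rho_i^2\varphi$. It is proportional to the distance travelled, as in dry friction.

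## 4 Representation Learning by Gradient Flow

We now show that training is stopped by this friction.

**Definition 4 (Run).** A *run* with starting codes $Y^{\rm in}$ and encoder learning rate $\varepsilon>0$ starts at $\Delta\theta=0$ and $\Delta w=D^*(DD^*)^{-1}(Y^{\rm in}-Y^0)$, and solves
$$(\dot w/\varepsilon,\ \dot\theta)\in-\partial\mathcal L_m(w,\theta)\quad\text{for almost every }t\ge0.\tag{2}$$
It is locally absolutely continuous except for finitely many optional *kicks*. These are jumps that do not increase $\mathcal L_m$ and have total length at most $1/m$.

Ordinary training has $Y^{\rm in}=Y^0$ and no kicks. Kicks allow a run to escape saddle points. Runs exist, and each converges to a stationary point (Appendix A). Throughout, $Y^{\rm in}$ does not depend on $m$.

### 4.1 Trapping

Let $\Gamma=\mathcal L_m-J(Y)$. This gap measures how far the weights are from being optimal for the current codes.

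**Theorem 3 (Trapping at any learning rate).** *Let $Y_*$ be strictly pinned. There is a constant $C_*$ such that the following holds for every small $\delta>0$, all $m\ge m_0(\delta)$ and all $\varepsilon>0$. If a run satisfies $\|Y(t_0)-Y_*\|\le\delta/2$ and $\Gamma(t_0)\le\delta^2$ at some time $t_0$, then*
$$\sup_{t\ge t_0}\|Y(t)-Y(t_0)\|\le C_*\delta^{3/2}.$$

The bound covers all future times at a fixed width, so longer training does not release the codes.

### 4.2 Arbitrary Data

The objective $J$ is obtained by solving for the decoder exactly. Its neural analogue is a decoder that learns faster than the encoder. In this regime we can say where training stops. Put $J_{\rm col}=\frac14\min_{i\ne j}\|x_i-x_j\|^2$. Equal codes have equal reconstructions, so $J\ge R\ge J_{\rm col}$ outside $\Omega$.

**Theorem 4 (Training stops at the threshold).**

1. *Let $\mathcal C$ be a compact set of strictly pinned configurations with $Y^{\rm in}\notin\mathcal C$. There are $\varepsilon_0,\delta_0>0$ such that, for all large $m$, every run with $\varepsilon\le\varepsilon_0$ satisfies $\operatorname{dist}(Y(t),\mathcal C)\ge\delta_0$ for all $t\ge0$.*
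2. *Let $\varepsilon=\varepsilon_m\to0$, arbitrarily slowly. If $Y^{\rm in}$ is strictly pinned, then $\sup_t\|Y(t)-Y^{\rm in}\|\to0$. Otherwise, every limit point $\bar Y\in\Omega$ of the final codes satisfies*
$$\max_i\big(F_i(\bar Y)-\mu_i(\bar Y)\big)=0.$$
*If $J(Y^{\rm in})<J_{\rm col}$, all limit points lie in $\Omega$.*

**Corollary 1 (The trained network is not the Kernel AE).** *Let the $x_i$ be distinct and nonzero, and let $Y^{\rm in}=Y^0$. For all but at most $n$ values of $\lambda$, and for Lebesgue-almost every $Y^0$ with $R(Y^0)<J_{\rm col}$, there are $\varepsilon_0,\delta_0>0$ with the following property. For all large $m$, all runs with $\varepsilon\le\varepsilon_0$ and all $t\ge0$, the codes are at distance at least $\delta_0$ from every critical point of $J$ and from the complement of $\Omega$, and*
$$\mathcal L_m(t)\ge\min\mathcal L_m+\delta_0.$$
*For Gaussian $Y^0$, the condition $R(Y^0)<J_{\rm col}$ holds with probability tending to one as $\lambda\to0$.*

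### 4.3 Arbitrary Learning Rates

The failure also occurs without a slow encoder, including at $\varepsilon=1$.

**Theorem 5 (No representation learning for nearly orthogonal data).** *Let $\nu$ be normalised and $Y^{\rm in}=Y^0\in\Omega$. Suppose that*
$$4\pi\sum_{j\ne i}|\langle x_i,x_j\rangle|<\|x_i\|^2\quad\text{for all }i.$$
*There is $\lambda_0$, depending only on $X/\|X\|$, such that for every $\lambda\ge\lambda_0$ and every fixed $\varepsilon>0$, runs satisfy $\sup_{t\ge0}\|w(t)-w^0\|\to0$.*

**Remark 2 (A downstream separation).** Take labels $\ell\in\{\pm1\}^n$ with both signs present, and data with $X^TX=M^2(I+\gamma(\ell\ell^T-I))$, where $0<\gamma<1/(4\pi n)$. Let the encoder read $x_i/M$, so that $K_X$ and $Y^0$ do not depend on $M$. For normalised $\nu$, uniformly in $Y$,
$$R(Y)=\text{const}-\frac{M^2}{2\lambda}\Big(\gamma\sum_{i\ne j}\ell_i\ell_j\kappa(z_i,z_j)+O(1/\lambda)\Big).$$
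As a function of the angle, $\kappa$ is maximal only at $0$, is positive on $[0,\pi/2]$, and has a negative minimum inside $(\pi/2,\pi)$. Two clusters at that angle maximise every term of the sum at once. Choose $\lambda$ large, and then $M$ so large that the encoder penalty of this configuration is negligible. Every minimiser of $J$ then has within-class angles below $\pi/4$ and between-class angles above $\pi/2$. The Kernel AE separates the classes, while the network keeps its untrained codes by Theorem 5.

### 4.4 Rounded Activations

For $\tau>0$ let $\sigma_\tau(p)=\int_0^p\operatorname{clip}(q/\tau)\,dq$, where clip is the projection onto $[0,1]$. Let $\sigma_0=\sigma$, and let $Q$ be the standard Gaussian tail function.

**Theorem 6 (Rounding removes the friction).** *Use $\sigma_{\tau_m}$ in the decoder, with $0\le\tau_m\le m^{-1/3}$ and $\sqrt m\,\tau_m\to\beta\in[0,\infty]$. Then Theorem 1 holds with the same $J$. Every limit point in $\Omega$ of the codes of stationary points with bounded loss satisfies*
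$$F_i\le2\mu_i\,Q\!\left(\frac{\beta}{\rho_i^2\|\alpha_i\|}\right)\quad\text{for all }i,$$
*where the right side is zero if $\alpha_i=0$. In particular, if $\beta=\infty$, every limit point in $\Omega$ of the final codes of runs is a critical point of $J$, at any learning rate.*

In the setting of Corollary 1, two networks with the same limiting kernel therefore learn different representations. The rounded network approaches the critical set of the Kernel AE, and the ReLU network stays a fixed distance away.

## 5 Discussions and Outlook

**Kernel AE versus wide networks.** The NTK determines the best representation available to a wide AE, but it does not determine the one that training finds. Solving the Kernel AE directly can reach a strictly lower loss than training the corresponding ReLU network for any length of time.

**Scope.** We treat one-hidden-layer decoders, fixed $n$ and limit configurations with distinct codes. For arbitrary data, the avoidance of all critical points needs a small $\varepsilon$. At general $\varepsilon$ we have not excluded that the initial transient ends exactly at one. The bound in Theorem 6 is proved sharp only for the ReLU itself.

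**Discrete and noisy training.** Our dynamical results concern the flow (2), in which a neuron at a concave kink is either on or off. Theorem 2 is independent of the algorithm. Finite step sizes or noise in the codes may act like rounding, and we leave their analysis open.

# Appendix

The proofs are arranged as follows.

- A. Preliminaries and Theorem 1
- B. Stationary points: Theorems 2(1) and 6
- C. Trapping: Theorem 3
- D. Slow encoders: Theorems 4 and 2(2), and Corollary 1
- E. Nearly orthogonal data: Theorem 5

## A Preliminaries

Appendices A and B allow any $0\le\tau\le m^{-1/3}$. Bounded loss confines $\Delta w$, $\Delta\theta$, $Y$ and $r=(r_1,\dots,r_n)$ to balls of fixed radius. All $o(1)$ terms are uniform on such balls, and $\tilde O$ hides powers of $\log m$.

### A.1 Subgradients and flows

The loss is coercive, locally Lipschitz and semialgebraic. We use the following facts about such functions, applied in the variables $(w/\sqrt\varepsilon,\theta)$.

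- From every starting point, (2) has a solution on $[0,\infty)$. Every solution converges to a stationary point (Rossi and Savaré, 2006; Drusvyatskiy et al., 2015).
- The loss takes finitely many values on stationary points (Bolte et al., 2007).
- Along solutions, for almost every $t$ (Davis et al., 2020),
$$\frac{d}{dt}\mathcal L_m=-\frac{\|\dot w\|^2}{\varepsilon}-\|\dot\theta\|^2.\tag{3}$$

Call $s_{ki}\in[0,1]$ a *gate* if $s_{ki}=1$ whenever $\langle u_k,z_i\rangle-\tau s_{ki}>0$, and $s_{ki}=0$ whenever this quantity is negative. For $\tau>0$ this says that $s_{ki}=\sigma_\tau'(\langle u_k,z_i\rangle)$. By the sum and chain rules (Rockafellar and Wets, 1998, 10.9 and 10.49) and Assumption 1, (2) implies that for some gates
$$\begin{aligned}
\dot a_k&=-\lambda\Delta a_k+m^{-1/2}\textstyle\sum_i r_i\,\sigma_\tau(\langle u_k,z_i\rangle),\\
\dot u_k&=-\lambda\Delta u_k+m^{-1/2}\textstyle\sum_i\langle a_k,r_i\rangle s_{ki}z_i,\\
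\dot w/\varepsilon&=-\lambda\Delta w+D^*\xi+o(1)\|\xi\|,\qquad \xi_i=m^{-1/2}\textstyle\sum_k\langle a_k,r_i\rangle s_{ki}\,\nu'(y_i)^Tu_k.
\end{aligned}\tag{4}$$
Stationary points satisfy (4) with zero left sides. Since $\partial(-\sigma)(0)=\{0,-1\}$, for $\tau=0$ we also have
$$\langle a_k,r_i\rangle>0\ \Longrightarrow\ s_{ki}\in\{0,1\}.\tag{5}$$

### A.2 Linearisation

Let $\vartheta=(a,u)$ be a standard Gaussian neuron, $N=1+\|\vartheta\|$ and $N_k=1+\|\theta_k^0\|$.

**Lemma 1.** *Let $\psi(\vartheta,q)$ be semialgebraic, with a finite-dimensional parameter $q$. Almost surely, $\max_kN_k\le\log m$ for large $m$, and for fixed $C,p$, uniformly over all $q$ with $|\psi(\cdot,q)|\le CN^p$,*
$$\frac1m\sum_k\psi(\theta_k^0,q)=\mathbb E\,\psi(\vartheta,q)+\tilde O\left(\sqrt{\mathbb P(\psi(\vartheta,q)\ne0)/m}+1/m\right).$$

*Proof.* The sets $\{\pm\psi(\cdot,q)>t\}$, $t>0$, form a semialgebraic family and hence a VC class. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability $1-m^{-2}$, an error of at most $C(\sqrt{\mathbb P(S)\log m/m}+\log m/m)$ for all sets $S$ in the class. Apply this to each half of the neurons and integrate over $0<t\le C(\log m)^p$. Gaussian tails handle $N>\log m$, and Borel–Cantelli concludes. ∎

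We use finitely many families $\psi$, with all real quantities, including $\sqrt m$, treated as parameters. A single event of probability one thus serves the whole paper.

Let $\Phi(z)$ be the parameter Jacobian of the ReLU decoder at $\theta^0$, with gates $1\{\langle u_k^0,z\rangle>0\}$. Let $\Phi_Y$ stack $\Phi(z_1),\dots,\Phi(z_n)$. Let $\hat\Phi$ be the corresponding Jacobian at $\theta$ with activation $\sigma_\tau$ and gates $s$, so that (4) reads $\dot\theta=-\lambda\Delta\theta+\hat\Phi^*r$.

**Lemma 2.** *For any gates, $\|\hat\Phi-\Phi_Y\|=o(1)$ and $r=X-\Phi_Y\Delta\theta+o(1)$. Moreover, $\Phi(z)\Phi(z')^*=\kappa(z,z')I+o(1)$.*

*Proof.* A gate can differ from $1\{\langle u_k^0,z_i\rangle>0\}$ only if $|\langle u_k^0,z_i\rangle|\le2m^{-1/3}$ or $|\langle\Delta u_k,z_i\rangle|\ge m^{-1/3}$. By Lemma 1 and $\|\Delta\theta\|=O(1)$, there are $O(m^{2/3})$ such neurons. Hence
$$\|\hat\Phi-\Phi_Y\|^2\le\frac Cm\left(\|\Delta\theta\|^2+m\tau^2+m^{2/3}\log^2m\right)=o(1).$$
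Integrating along the segment from $\theta^0$ to $\theta$ gives the second claim, because $g_{\theta^0}=0$. The third follows from Lemma 1. ∎

The same argument verifies the Jacobian conditions of Assumption 1 for a one-hidden-layer ReLU encoder. The kernel $\kappa$ is strictly positive definite on pairwise non-parallel inputs (Du et al., 2019, Theorem 3.1). The initial codes converge in law to a Gaussian, which is nondegenerate because ReLU features with distinct kinks are linearly independent. Skorokhod's representation makes this convergence almost sure.

Let $w^\perp$ be the component of $\Delta w$ in $\ker D$.

**Lemma 3.** *With $A=A(Y)$,*
$$\Gamma=\frac\lambda2\|w^\perp\|^2+\frac12\|r-\lambda A\|^2+\frac\lambda2\|\Delta\theta-\Phi_Y^*A\|^2+o(1).\tag{6}$$
*At stationary points, $\Gamma=o(1)$. Along runs, uniformly in $t$ and $\varepsilon$, we have $w^\perp=o(1)$ and, for almost every $t$,*
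$$\Gamma\le\|\dot\theta\|^2/(2\lambda)+o(1).\tag{7}$$

*Proof.* By Assumption 1,
$$\|\Delta w\|^2=\|w^\perp\|^2+\operatorname{Tr}\big((Y-Y^0)K_X^{-1}(Y-Y^0)^T\big)+o(1).$$
By Lemma 2, the rest of the loss is within $o(1)$ of the quadratic $\frac12\|X-\Phi_Y\Delta\theta\|^2+\frac\lambda2\|\Delta\theta\|^2$. Its minimiser is $\Phi_Y^*A+o(1)$ and its minimum is $R(Y)+o(1)$. Expanding about the minimiser gives (6).

This quadratic is $\lambda$-strongly convex and has gradient $-\dot\theta+o(1)$. So the remaining claims follow once $w^\perp=o(1)$.

Since $K_X\succ0$, (4) gives $\|\xi\|\le C(1+\|\dot w\|/\varepsilon)$. At a stationary point, projecting (4) onto $\ker D$ therefore gives $w^\perp=o(1)$. Along a run it gives
$$\frac d{dt}\|w^\perp\|^2\le-\varepsilon\lambda\|w^\perp\|^2+o(1)\left(\varepsilon+\|\dot w\|^2/\varepsilon\right).$$
Integrate from $w^\perp(0)=0$, using $\int\|\dot w\|^2/\varepsilon\le C$ from (3). Kicks add $O(1/m)$. ∎

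### A.3 Proof of Theorem 1

Minimisers have loss at most $\frac12\|X\|^2$, so (6) gives $\mathcal L_m\ge J(Y)-o(1)$ there. Conversely, fix $Y$ and take $\Delta w=D^*(DD^*)^{-1}(Y-Y^0)$ and $\Delta\theta=\Phi_Y^*A(Y)$. The codes tend to $Y$, and $\Gamma\to0$ by Lemma 2 and (6). Both claims follow because $J$ is continuous and coercive. ∎

## B Proof of Theorems 2(1) and 6

Theorem 2(1) is the case $\tau=0$ of Theorem 6, since $Q(0)=1/2$. Consider stationary points with bounded loss whose codes converge to $\bar Y\in\Omega$. In this section we write $\alpha_j=r_j/\lambda$, which tends to $\alpha_j(\bar Y)$ by Lemma 3. By (4),
$$\Delta a_k=m^{-1/2}\sum_j\alpha_j\sigma_\tau(\langle u_k,z_j\rangle),\qquad\Delta u_k=m^{-1/2}\sum_j\langle a_k,\alpha_j\rangle s_{kj}z_j.\tag{8}$$
In particular $\|\Delta\theta_k\|=\tilde O(m^{-1/2})$. Applying $D$ to the last line of (4) gives $\xi=\lambda(Y-Y^0)K_X^{-1}+o(1)$, and so
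$$\nabla J=\xi+\nabla R+o(1).\tag{9}$$

Fix $i$ and $v\in\mathbb R^h$. Put $\hat v=\nu'(y_i)v$, $\rho=\rho_i$, $\chi_j=1\{\langle u,z_j\rangle>0\}$ and $\chi_{kj}=1\{\langle u_k^0,z_j\rangle>0\}$. Write $\langle\xi_i,v\rangle=\lambda(f_1+f_2)$, where
$$f_1=\frac1{\sqrt m}\sum_k\langle a_k,\alpha_i\rangle\chi_{ki}\langle u_k,\hat v\rangle,\qquad f_2=\frac1{\sqrt m}\sum_k\langle a_k,\alpha_i\rangle(s_{ki}-\chi_{ki})\langle u_k,\hat v\rangle.$$
We have $s_{kj}=\chi_{kj}$ outside the band $|\langle u_k^0,z_j\rangle|\le2m^{-1/3}$, which contains $O(m^{2/3})$ neurons.

**Step 1: the bulk.** Expand $f_1$ about $\theta^0$. The constant term vanishes by the symmetric initialisation, and the quadratic term is $\tilde O(m^{-1/2})$. By (8) and Lemma 1,
$$f_1=\sum_j\langle\alpha_i,\alpha_j\rangle\Big(\mathbb E\big[\chi_i\,\sigma(\langle u,z_j\rangle)\langle u,\hat v\rangle\big]+\mathbb E[\chi_i\chi_j]\langle z_j,\hat v\rangle\Big)+o(1).\tag{10}$$

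**Step 2: gates near the code.** In $f_2$ we may replace $(a_k,u_k)$ by $(a_k^0,u_k^0)$, at a cost of $\tilde O(m^{-1/3})$. For an initial neuron $(a,u)$, let $u_\perp$ be the projection of $u$ onto $z_i^\perp$, and define
$$P=\sqrt m\langle u,z_i\rangle,\qquad c=\langle a,\alpha_i\rangle,\qquad\gamma=c\rho^2-\sqrt m\,\tau,$$
$$b=\sum_{j\ne i}\langle a,\alpha_j\rangle\,1\{\langle u_\perp,z_j\rangle>0\}\,\langle z_i,z_j\rangle.$$
The variable $P\sim\mathcal N(0,m\rho^2)$ is independent of $(c,\gamma,b,u_\perp)$.

Discard the neurons in the band of $z_i$ that have $|\langle u_\perp,z_j\rangle|\le Cm^{-1/3}$ for some $j\ne i$. Also discard those with $P+b$ within $m^{-1/4}$ of $0$ or of $-\gamma$. Since $\bar Y\in\Omega$, these events have probability $O(m^{-2/3})$. By Lemma 1, the discarded neurons contribute $\tilde O(m^{-1/6})$ to $f_2$ and to each sum below.

For the remaining neurons in the band, $s_{kj}=1\{\langle u_\perp,z_j\rangle>0\}$ for $j\ne i$. With $s=s_{ki}$, equation (8) gives
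$$\sqrt m\big(\langle u_k,z_i\rangle-\tau s\big)=P+b+\gamma s+\tilde O(m^{-1/2}).$$
Recall that $s=1$ if this is positive and $s=0$ if it is negative. For $\gamma<0$ this condition determines $s$. For $\gamma\ge0$ it determines $s$ unless $-\gamma<P+b\le0$. Set
$$\bar s=\begin{cases}\operatorname{clip}\big((P+b)/|\gamma|\big),&\gamma<0,\\ \tfrac12\big(1\{P+b>0\}+1\{P+b>-\gamma\}\big),&\gamma\ge0.\end{cases}$$
A remaining neuron on the sloped part of the first case has $|\gamma|\ge m^{-1/4}$. Therefore
$$|s-\bar s|\le\tfrac12\,1\{-\gamma<P+b\le0\}+\tilde O(m^{-1/4}).\tag{11}$$
Summed over the band, the last term contributes $\tilde O(m^{-1/12})$ to $f_2$.

**Step 3: the determined part.** Let $\bar f_2$ be $f_2$ with $\bar s$ in place of $s$. Both $\bar s-1\{P>0\}$ and the indicator in (11) vanish unless $|P|\le|b|+|\gamma|$, an event of probability $O(m^{-1/3})$. By Lemma 1, the corresponding sums equal their expectations up to $\tilde O(m^{-1/6})$. In these expectations we may replace $u$ by $u_\perp$, and the density of $P$ by $(2\pi m\rho^2)^{-1/2}$, with error $O(m^{-1/6})$.

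For either sign of $\gamma$, we have $\int(\bar s-1\{P>0\})\,dP=b+\gamma/2$. Also $\mathbb E[c\gamma\,u_\perp]=0$, because $c\gamma$ depends only on $a$. Hence
$$\bar f_2=\frac{\mathbb E[c\,b\,\langle u_\perp,\hat v\rangle]}{\rho\sqrt{2\pi}}+o(1)=\sum_{j\ne i}\langle\alpha_i,\alpha_j\rangle\langle z_i,z_j\rangle\frac{\langle e_j,\hat v\rangle}{2\pi\rho}+o(1),\tag{12}$$
where $e_j$ is the unit vector along the projection of $z_j$ onto $z_i^\perp$.

Since $\nabla_{z_i}\angle(z_i,z_j)=-e_j/\rho$, the terms with $j\ne i$ in (10) and (12) add up to the derivative of (1). The term $j=i$ in (10) equals $\|\alpha_i\|^2\langle z_i,\hat v\rangle$. Now $\kappa(z,z)=\|z\|^2$ and $dR=-\frac\lambda2\sum_{j,l}\langle\alpha_j,\alpha_l\rangle\,d\kappa(z_j,z_l)$, so
$$\lambda(f_1+\bar f_2)=-\langle\nabla_{y_i}R,v\rangle+o(1).\tag{13}$$

**Step 4: the undetermined part.** By (11) and the same approximations,
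$$|f_2-\bar f_2|\le\frac{\mathbb E[c\,\gamma_+]\ \mathbb E|\langle u_\perp,\hat v\rangle|}{2\rho\sqrt{2\pi}}+o(1).$$
Gaussian integration by parts gives $\mathbb E[c\gamma_+]=\rho^2\|\alpha_i\|^2\,\mathbb P(\gamma>0)$. Also $\mathbb E|\langle u_\perp,\hat v\rangle|=\sqrt{2/\pi}\,\|v\|_{y_i}/\rho$. Together with (9) and (13), this yields
$$|\langle\nabla_{y_i}J,v\rangle|\le\frac{\lambda\|\alpha_i\|^2}{2\pi}\,\mathbb P\big(c\rho^2>\sqrt m\,\tau\big)\,\|v\|_{y_i}+o(1).$$
Letting $m\to\infty$ proves the bound. The statement about runs follows because they converge to stationary points with bounded loss. ∎

## C Proof of Theorem 3

From now on $\tau=0$. We first bound the energy that one neuron loses when it switches.

**Lemma 4.** *Let $b,\eta>0$. Let $\omega$ be absolutely continuous on $[t_0,t_1]$, apart from finitely many jumps of total size at most $\eta$. Suppose that for almost every $t$ there is $s\in[0,1]$ with $|\dot\omega/\lambda-(bs-\omega)|\le\eta$, and that $s\in\{0,1\}$ if $b>2\eta$. Then*
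$$\int_{t_0}^{t_1}\dot\omega^2\,dt+\frac\lambda2\big(b-\omega(t_1)\big)^2\ge\frac\lambda2b^2-\lambda b\big(|\omega(t_0)|+3\eta\big).$$

*Proof.* Put $\psi(x)=(b-\eta-x)\,1\{\eta<x<b-\eta\}$. We claim that $\dot\omega^2\ge\lambda\psi(\omega)\dot\omega$. This is clear unless $\dot\omega>0$ and $\eta<\omega<b-\eta$. In that case $s=0$ is impossible, so $s=1$ and $\dot\omega\ge\lambda\psi(\omega)$.

Let $\Psi(x)=\int_0^x\psi$. This function is $b$-Lipschitz, so
$$\int\dot\omega^2\,dt\ge\lambda\big(\Psi(\omega(t_1))-b|\omega(t_0)|-b\eta\big).$$
Finally, $\psi$ is within $2b\eta$ of $(b-x)1\{0<x<b\}$ in $L^1$. Hence $\Psi(x)\ge\frac12b^2-\frac12(b-x)^2-2b\eta$ for all real $x$. ∎

Now let $y_j,z_j,\rho_j,\alpha_j,F_j,\mu_j$ without a time argument refer to $Y_*$. Constants are independent of $\delta$, $\varepsilon$, $m$ and time. We take $m$ so large that all $o(1)$ terms are below $\delta^2$.

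Suppose that $\Gamma(t_0)\le\delta^2$ and that $\|Y(t)-Y_*\|\le\delta$ on $[t_0,t_1]$. Put $v_i=y_i(t_1)-y_i(t_0)$. We show that
$$\mathcal L_m(t_0)-J(Y(t_1))\ge\sum_i\mu_i\|v_i\|_{y_i}-C\delta^{3/2}.\tag{14}$$

**Step 1: a priori bounds.** By (4), $\frac d{dt}\|\Delta\theta_k\|\le-\lambda\|\Delta\theta_k\|+Cm^{-1/2}\|\theta_k\|$. Hence $\|\Delta\theta_k\|\le CN_k/\sqrt m$ at all times. The loss does not increase, so $\Gamma\le C\delta$ on $[t_0,t_1]$. By (6), $\|r_j(t)/\lambda-\alpha_j\|\le C\sqrt\delta$ on this interval.

**Step 2: the switching neurons.** Let $B_j=\{|\langle u,z_j\rangle|\le C_1\delta N\}$, with $C_1$ large. If $\theta_k^0\notin B_j$, then both $\langle u_k(t),z_j(t)\rangle$ and $\langle u_k^0,z_j(t)\rangle$ have the sign of $\langle u_k^0,z_j\rangle$ throughout the interval. We have
$$\mathbb E[N^21_{B_i}]\le C\delta,\qquad\mathbb E[N^21_{B_i\cap B_j}]\le C\delta^2\quad(j\ne i).$$
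Indeed, these events confine one and two orthogonal Gaussian coordinates, respectively, to within $C\delta$ times one plus the norm of the other coordinates.

Let $S_i$ be the set of neurons $k$ such that

- $\theta_k^0\notin B_j$ for all $j\ne i$,
- $b_k:=\rho_i\langle a_k^0,\alpha_i\rangle>0$, and
- $\chi_k(t):=1\{\langle u_k^0,z_i(t)\rangle>0\}$ differs at $t_0$ and $t_1$.

These neurons lie in $B_i$, so the sets $S_i$ are disjoint. The last condition has probability $\angle(z_i(t_0),z_i(t_1))/\pi$ and is independent of $a$. Since $\mathbb E\langle a,\alpha_i\rangle_+^2=\|\alpha_i\|^2/2$, Lemma 1 gives
$$\frac\lambda{2m}\sum_{k\in S_i}b_k^2\ge\mu_i\|v_i\|_{y_i}-C\delta^2,\qquad\frac1m\sum_{k\in S_i}N_k^2\le C\delta.\tag{15}$$

**Step 3: one neuron.** For $k\in S_i$, define
$$\omega_k=\Big\langle\sqrt m\,\Delta u_k-\sum_{j\ne i}\langle a_k^0,\alpha_j\rangle\,1\{\langle u_k^0,z_j\rangle>0\}\,z_j,\ \frac{z_i}{\rho_i}\Big\rangle,\qquad\eta_k=C_2\sqrt\delta\,N_k.$$
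For large $C_2$, equation (4) and Step 1 give
$$|\dot\omega_k/\lambda-(b_ks_{ki}-\omega_k)|\le\eta_k,\qquad|\rho_i\langle a_k,r_i\rangle/\lambda-b_k|\le\eta_k.$$
If $b_k>2\eta_k$, the second bound and (5) force $s_{ki}\in\{0,1\}$. Kicks move $\omega_k$ by at most $m^{-1/2}\le\eta_k$ in total. So Lemma 4 applies to $\omega_k$. It also applies to $b_k-\omega_k$, with gate $1-s_{ki}$.

Let $\zeta_k(t)$ be $\sqrt m$ times the norm of the $u_k$-block of $\Delta\theta(t)-\Phi_{Y(t)}^*A(Y(t))$. By the definition of $\Phi$ and by (6),
$$|\omega_k(t)-b_k\chi_k(t)|\le\zeta_k(t)+\eta_k,\qquad\frac\lambda{2m}\sum_k\zeta_k(t)^2\le\Gamma(t)+\delta^2.\tag{16}$$
Apply Lemma 4 to $\omega_k$ if $\chi_k(t_0)=0$, and to $b_k-\omega_k$ otherwise. Since $|\dot\omega_k|\le\sqrt m\|\dot u_k\|$, we obtain
$$m\int_{t_0}^{t_1}\|\dot u_k\|^2dt+\frac\lambda2\zeta_k(t_1)^2\ge\frac\lambda2b_k^2-C\big(b_k\zeta_k(t_0)+b_k\eta_k+\eta_k\zeta_k(t_1)+\eta_k^2\big).$$

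**Step 4: summation.** Sum over $\bigcup_iS_i$ and divide by $m$. By (3) and (16), the left side is at most
$$\mathcal L_m(t_0)-\mathcal L_m(t_1)+\Gamma(t_1)+\delta^2=\mathcal L_m(t_0)-J(Y(t_1))+\delta^2.$$
By (15) and (16), the sums of $b_k^2$, $\eta_k^2$, $\zeta_k(t_0)^2$ and $\zeta_k(t_1)^2$, divided by $m$, are $O(\delta)$, $O(\delta^2)$, $O(\delta^2)$ and $O(\delta)$ respectively. By Cauchy–Schwarz the error terms total $O(\delta^{3/2})$. With (15), this proves (14).

**Step 5: conclusion.** By Taylor expansion, the left side of (14) is at most $\sum_iF_i\|v_i\|_{y_i}+C\delta^2$. Since $F_i<\mu_i$ for all $i$,
$$\|Y(t_1)-Y(t_0)\|\le C_*\delta^{3/2}.\tag{17}$$
Take $\delta$ so small that $C_*\delta^{3/2}<\delta/4$, and let $\|Y(t_0)-Y_*\|\le\delta/2$. Suppose the codes ever move more than $\delta/4$ from $Y(t_0)$. Kicks move them by $O(1/m)$, so this happens at some time $t_1$ up to which they are still within $\delta$ of $Y_*$. This contradicts (17). Hence (17) holds for all $t_1\ge t_0$. ∎

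## D Proofs for Slow Encoders

### D.1 Proof of Theorem 4

Fix a small $\delta>0$ and call a time *relaxed* if $\Gamma\le\delta^2$. For large $m$, (7) gives $\|\dot\theta\|^2\ge\lambda\delta^2$ at almost every other time. By (3), the set $U$ of unrelaxed times has measure at most $C/\delta^2$. Also $\int_0^\infty\|\dot Y\|^2dt\le C\varepsilon$. Therefore
$$\int_U\|\dot Y\|\,dt\le C\sqrt\varepsilon/\delta.\tag{18}$$

**Part 1.** Let $Y_*\in\mathcal C$. Choose $\delta<\|Y^{\rm in}-Y_*\|$ so that Theorem 3 applies and $C_*\delta^{3/2}\le\delta/16$. Suppose that a run comes within $\delta/8$ of $Y_*$. It must first cross the shell $\delta/4\le\|Y-Y_*\|\le\delta/2$.

No earlier time spent in the shell is relaxed, since otherwise Theorem 3 would keep the codes at distance at least $3\delta/16$ from $Y_*$. By (18), $\delta/4\le C\sqrt\varepsilon/\delta+O(1/m)$. This is false for $\varepsilon\le c\delta^4$ and large $m$. Each point of $\mathcal C$ thus has a ball that all such runs avoid, and compactness finishes the proof.

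**Part 2.** There is a relaxed time $t_0\le C/\delta^2$. Up to this time, $\|Y(t)-Y^{\rm in}\|\le C\sqrt\varepsilon/\delta+o(1)$. If $Y^{\rm in}$ is strictly pinned, Theorem 3 gives $\limsup_m\sup_t\|Y(t)-Y^{\rm in}\|\le C_*\delta^{3/2}$, and $\delta$ is arbitrary.

Otherwise, a limit point $\bar Y\in\Omega$ is pinned by Theorem 2(1). It is not strictly pinned, by Part 1 with $\mathcal C=\{\bar Y\}$. This is the stated equality.

Finally, for $t\ge t_0$ we have $J(Y(t))\le\mathcal L_m(t_0)+o(1)$. As $J$ is locally Lipschitz,
$$\sup_{t\ge0}J(Y(t))\le J(Y^{\rm in})+C\sqrt\varepsilon/\delta+\delta^2+o(1).\tag{19}$$
If $J(Y^{\rm in})<J_{\rm col}$, this places all limit points in $\Omega$. ∎

The proof of (19) uses only Appendix A, so (19) also holds for rounded activations.

### D.2 Proof of Theorem 2(2)

Take $Y^{\rm in}=Y$ and $\varepsilon=1/m$. The flow converges to a stationary point. If that point is not a local minimum, there are points of strictly smaller loss arbitrarily close to it. At a sufficiently late time, kick the run to such a point and restart the flow. Repeat, giving the $j$-th kick length at most $2^{-j}/m$.

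The stationary values obtained decrease strictly, and there are only finitely many. So the procedure ends with a run that converges to a local minimum. Its codes tend to $Y$ by Theorem 4(2), and its loss tends to $J(Y)$ by Lemma 3. ∎

### D.3 Proof of Corollary 1

Each connected component of $\Omega$ is a cone, and so has $Y=0$ in its closure. At that point $R(0)\ge J_{\rm col}$ and
$$\lambda\alpha_i(0)=x_i-\frac1{n+\lambda}\sum_jx_j.$$
Since $x_i\ne0$, this vanishes for at most one $\lambda$. Exclude these values.

Then no $\alpha_i$ vanishes identically on a component. By analyticity, $\mathcal Z=\{Y\in\Omega:\alpha_i(Y)=0\text{ for some }i\}$ is a null set. A point $Y$ is critical for $J$ exactly when $Y^0=Y+\lambda^{-1}\nabla R(Y)K_X$. The image of $\mathcal Z$ under this smooth map is null. So for almost every $Y^0$, all critical points are strictly pinned.

Moreover, $R$ is nonconstant on every component that meets $\{R<J_{\rm col}\}$. For almost every $Y^0$ in that set we therefore have $\nabla J(Y^0)=\nabla R(Y^0)\ne0$.

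Fix such a $Y^0$, and choose levels $J(Y^0)<j_1<j_2<J_{\rm col}$. The critical points with $J\le j_2$ form a compact strictly pinned set that does not contain $Y^0$. Runs avoid a neighbourhood of it by Theorem 4(1). By (19), for small $\varepsilon_0$ and large $m$ they remain in $\{J\le j_1\}$. This compact set has positive distance from $\{J\ge j_2\}$, which contains all other critical points and the complement of $\Omega$.

All minimisers of $J$ are critical points, so $J(Y(t))$ exceeds $\min J$ by a fixed positive amount. The loss bound follows from (6) and Theorem 1. Finally, for $Y^0\in\Omega$ the matrix $K_Z$ is invertible, and $R(Y^0)\le\frac\lambda2\operatorname{Tr}(XK_Z^{-1}X^T)\to0$ as $\lambda\to0$. ∎

## E Proof of Theorem 5

For unit vectors, $\kappa$ is a function of the angle, with $\kappa'(\varphi)=-(\cos\varphi+2(\pi-\varphi)\sin\varphi)/(2\pi)$. On $[0,\pi]$ we have
$$|\kappa'(\varphi)|\le1,\qquad\kappa(\varphi)\le1-\frac\varphi{2\pi}.\tag{20}$$
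The first bound uses $(\pi-\varphi)\sin\varphi\le\pi^2/4$. For the second, $\kappa'\le-1/(2\pi)$ on $[0,\pi/2]$, and $\kappa\le1/(2\pi)$ on $[\pi/2,\pi]$.

By continuity, we can choose $\lambda_0$ and $c_0>0$ such that any vectors $r_i,r_i'$ within $\|X\|/\sqrt{\lambda_0}$ of $x_i$ satisfy
$$\langle r_i,r_i'\rangle\ge4\pi\sum_{j\ne i}|\langle r_i,r_j'\rangle|+c_0\quad\text{for all }i.\tag{21}$$
The choice of $\lambda_0$ is invariant under scaling of $X$. If $\lambda\|g\|_{\mathcal H}^2\le\|X\|^2$, then $\|g(z)\|\le\|X\|/\sqrt\lambda$ for unit $z$. So (21) applies to the residuals of any such $g$, in particular to $\lambda\alpha_i(Y^0)$. Since $\nabla J(Y^0)=\nabla R(Y^0)$, (20) gives
$$F_i(Y^0)\le\lambda\sum_{j\ne i}|\langle\alpha_i,\alpha_j\rangle|<\mu_i(Y^0).$$
Thus $Y^0$ is strictly pinned. It remains to show that the codes do not move while the decoder relaxes.

**Step 1: a limit on bounded time intervals.** Fix $T_0$. By (3), the paths $Y(\cdot)$ are bounded in $H^1([0,T_0])$, up to kicks of size $O(1/m)$. By Lemma 2, $\dot\theta=-\lambda\Delta\theta+\Phi_Y^*r+o(1)$. Solving this linear equation and using Lemma 2 again gives $r_i(t)=x_i-G_t(z_i(t))+o(1)$, where
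$$G_t=\int_0^te^{-\lambda(t-t')}\sum_j\kappa(\cdot,z_j(t'))\,r_j(t')\,dt'\in\mathcal H^d.$$
The functions $t\mapsto G_t(z_i(t))$ are equicontinuous. So every subsequence has a further subsequence along which $(Y,r)$ converges uniformly.

In the limit, $Y\in H^1$ and $r_i(t)=x_i-G_t(z_i(t))$. Since $\kappa$ is Lipschitz, $r$ is absolutely continuous. By Lemma 2, $\|\Delta\theta(t)\|\to\|G_t\|_{\mathcal H}$ and $\int_0^T\|\dot\theta\|^2\to\int_0^T\|\dot G_t\|_{\mathcal H}^2$. Dropping the nonnegative encoder terms from the integral of (3), we get
$$\mathcal E(T):=\frac12\|r(T)\|^2+\frac\lambda2\|G_T\|_{\mathcal H}^2+\int_0^T\|\dot G_t\|_{\mathcal H}^2\,dt\le\frac12\|X\|^2=\mathcal E(0)$$
for all $T\le T_0$. In particular, (21) applies to $r(t)$ and $r(t')$ at any two times.

**Step 2: the limiting codes are constant.** Define
$$M_{ij}(t,t')=e^{-\lambda(t-t')}\langle r_i(t),r_j(t')\rangle,\qquad W_{ij}(t,t')=\kappa(z_i(t),z_j(t'))-\kappa(z_i(t'),z_j(t')).$$
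By the reproducing property, $\langle\dot G,\dot G+\lambda G\rangle_{\mathcal H}=\sum_i\langle\dot G(z_i),r_i\rangle$. Hence only the terms from the motion of the codes survive in the derivative of $\mathcal E$:
$$\dot{\mathcal E}(t)=-\int_0^t\sum_{i,j}M_{ij}\,\partial_tW_{ij}\,dt'.$$
Integrate over $[0,T]$, exchange the integrals, and integrate by parts in $t$. Since $W_{ij}(t',t')=0$ and $\mathcal E(T)\le\mathcal E(0)$,
$$0\le\int_0^T\sum_{i,j}(M_{ij}W_{ij})(T,t')\,dt'-\int_0^T\!\!\int_0^t\sum_{i,j}(\partial_tM_{ij})\,W_{ij}\,dt'\,dt.$$

Let $\varphi_i(t,t')=\angle(z_i(t),z_i(t'))$ and $V(t)=\int_0^t\sum_i\varphi_i(t,t')\,dt'$. By (20), $W_{ii}\le-\varphi_i/(2\pi)$ and $|W_{ij}|\le\varphi_i$. By (21), the first integral is then at most $-c_0e^{-\lambda T_0}V(T)/(2\pi)$. It follows that
$$V(T)\le C\int_0^T(1+\|\dot r(t)\|)\,V(t)\,dt.$$
Grönwall's inequality gives $V\equiv0$. So every subsequential limit has $Y\equiv Y^0$ on $[0,T_0]$.

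**Step 3: all times.** With constant codes, $G_t$ is the gradient flow of the $\lambda$-strongly convex problem that defines $R(Y^0)$. Also $\Delta w\to0$ on $[0,T_0]$, because $w^\perp=o(1)$ and $D\Delta w=Y-Y^0+o(1)$. Hence $\Gamma(T_0)\le\frac12e^{-2\lambda T_0}\|X\|^2+o(1)$.

Given a small $\delta$, choose $T_0$ so that this is below $\delta^2$ for large $m$. Theorem 3 with $Y_*=Y^0$ gives $\limsup_m\sup_{t\ge0}\|Y(t)-Y^0\|\le C_*\delta^{3/2}$. Let $\delta\to0$. Since $w^\perp=o(1)$ uniformly in time, $\sup_t\|\Delta w(t)\|\to0$. ∎
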